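# A Square-Root Law for Hard Voting in Policy-Aware Private Data Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthesizers such as Private Evolution read a private table only through noisy histograms of one-hot, or *hard*, votes. Hu, Ramesh Babu, and Milani showed that one such histogram gains nothing from a Blowfish policy once a protected substitution crosses a decision boundary. They therefore introduced a soft vote. We ask how much a whole *sequence* of hard votes can gain.

It gains the square root of what a soft vote gains. For every policy graph on $k$ values, every linear workload, and every budget $\rho\le c_0/\log^4k$, the best adaptive hard-vote protocol has the error of the best Gaussian mechanism for the *square root* of the policy's path metric. The equivalence holds up to a factor $O(\log k)$, and this factor is tight. For synthetic data with $p\ge3$ numeric attributes and a narrow threshold $\theta$, the minimax Wasserstein error above the sampling error has order $(\theta^\alpha/(n\sqrt\rho))^{1/(p+\alpha)}$. Here $\alpha=0$ under standard differential privacy, $\alpha=1/2$ for hard votes, and $\alpha=1$ for soft votes.

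## 1 Introduction

Blowfish privacy [3] lets a data owner list the substitutions that need protection as the edges of a policy graph. Hu, Ramesh Babu, and Milani [1] studied whether Private Evolution (PE) [2] benefits from such a policy. They proved that the hard vote has sensitivity $\sqrt2$ whenever some edge crosses a decision boundary. Their softmax vote, BF-Soft, has a sensitivity that shrinks with the length of the protected edges.

That diagnosis concerns a single round, and different rounds may cut different edges. Take the path policy on $\{0,\dots,\Delta\}$, and suppose we want the sum of the records at privacy budget $\rho$. Under standard differential privacy (DP) the Gaussian mechanism has error of order $\Delta/\sqrt\rho$. A soft vote achieves $1/\sqrt\rho$. Now run $\Delta$ hard votes, the $i$th between candidates $i-1$ and $i$. Each edge is cut once, so every round can use the entire budget. Adding the counts gives error $\sqrt{\Delta/\rho}$.

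This example, a Gaussian version of the cumulative histogram of [3], suggests our question: *how much of a policy's benefit can hard votes obtain when the candidates, the noise levels, and the number of rounds are all chosen freely?*

We show that the square root in the example is general. The budget that a sequence of hard votes spends on separating two values obeys the triangle inequality. It therefore grows at most linearly along a path of the policy graph, whereas privacy alone permits quadratic growth. The work lies in showing that this is the only obstruction, up to a logarithm, and that adaptive protocols cannot evade it.

The paper makes four contributions.

- *A simulation of soft votes by hard votes.* For every workload and policy, hard voting achieves a constant times the geometric mean of the best Gaussian errors with and without the policy. It also reproduces BF-Soft's histogram, with noise ratio below $\sqrt{2q}$ in place of $q$ (Section 4).
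- *A characterization for all policies and workloads.* Up to a factor $O(\log k)$, restricting to hard votes amounts to replacing the policy metric by its square root. The factor is needed even on a path (Theorem 6, Proposition 7).
- *Lower bounds against adaptive protocols.* These assume only that the transcript is private, so they apply to every method of privacy accounting (Proposition 5, Lemma 8).
- *Minimax rates for synthesis with $T$ hard votes,* for every $T$ and without logarithmic factors. Ordinary nearest-neighbor votes attain them (Theorem 9).

Sections 2 and 3 give definitions and earlier work. Section 4 contains the constructions and Section 5 the matching bounds. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Blowfish Privacy and zCDP

A table has $n$ records from a domain $\mathcal T$, and we identify it with its histogram $h$. A policy graph $G$ on $\mathcal T$ has path metric $d_G$. Two tables are neighbors if one is obtained from the other by moving one record along an edge.

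A mechanism is *private* if its outputs on neighbors have Rényi divergence at most $a\rho$ at every order $a>1$. This is the zCDP form of Blowfish privacy used in [1]. By group privacy [5], tables that are $\ell$ moves apart have outputs with KL divergence at most $\ell^2\rho$.

Neighbors have the same number of records in each component of $G$, so we treat these numbers as public. A vector is *balanced* if it sums to zero on each component. Outside Sections 5.3 and 5.4, the domain has finite size $k$, the graph has at least one edge, and $\Delta$ is the largest finite value of $d_G$. Unmarked norms are Euclidean.

### 2.2 Hard and Soft Votes

A *hard vote* assigns each value to one of finitely many labels. Its matrix $A$ has one-hot columns, and $Ah$ is its histogram. It *cuts* a pair of values if their labels differ. Nearest-neighbor votes in any distance or feature space are examples.

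**Definition 1 (Hard protocol).** In round $t=1,\dots,T$, a hard protocol chooses a hard vote $A_t$ and a weight $w_t>0$ by a randomized rule that sees only the earlier rounds. It receives
$$Y_t=A_th+\mathcal N(0,w_t^{-1}\mathrm{Id}).$$
It is private if the transcript $(A_t,w_t,Y_t)_{t\le T}$ is private. Its *load* on a pair of values and its *information* about a vector $z$ are
$$\lambda(x,y)=\sum_{t:\,A_t\text{ cuts }(x,y)}w_t,\qquad I(z)=\sum_t w_t\|A_tz\|^2 .$$

Thus $I(e_x-e_y)=2\lambda(x,y)$, and $\lambda$ satisfies the triangle inequality.

The transcript law $P_h$ is defined for real vectors $h$ as well. The rule for choosing votes does not depend on $h$, so
$$\frac{dP_{h+z}}{dP_h}=e^{S_h(z)-I(z)/2},\qquad S_h(z)=\sum_t w_t\langle Y_t-A_th,A_tz\rangle. \tag{1}$$
Under $P_h$, the $t$th term of $S_h(z)$ is conditionally centered Gaussian with variance $w_t\|A_tz\|^2$. The chain rule gives
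$$\mathrm{KL}(P_h\|P_{h+z})=\tfrac12\mathbb E_h I(z). \tag{2}$$

For candidates $c_1,\dots,c_m$, a distance $d$, and a temperature $\tau$, BF-Soft uses the probability vector $v(x)_j\propto e^{-d(x,c_j)/\tau}$. Let $r$ be the largest $d$-length of an edge, and put $q=\tanh(r/2\tau)$. It is shown in [1, Section 5.4] that, across an edge, $v$ changes by at most $q$ in total variation and by at most $\sqrt2q$ in Euclidean norm. BF-Soft thus needs noise of standard deviation $q/\sqrt\rho$, compared with $1/\sqrt\rho$ for a single hard vote.

### 2.3 Linear Workloads

A workload is a matrix $W$, and the goal is to estimate $Wh$. For fixed component sizes, take the infimum of $\max_h(\mathbb E\|\hat y-Wh\|^2)^{1/2}$ over private hard protocols of any length and all estimators $\hat y$. Let $\mathrm{Hard}(W)$ be the supremum of this quantity over the sizes.

**Definition 2 (Gaussian cost at exponent $\alpha$).** Let $\gamma_\alpha(W)^2$ be the infimum of $\operatorname{tr}\Sigma$ over positive definite $\Sigma$ such that
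$$\|\Sigma^{-1/2}W(e_x-e_y)\|\le d_G(x,y)^\alpha$$
for all distinct $x,y$ in the same component.

This is a semidefinite program. The best private mechanism of the form $Wh+\mathcal N(0,\Sigma)$ has error $\gamma_1(W)/\sqrt{2\rho}$. One simplex-valued vote implements it, because a scaled copy of any finite point set fits in a simplex. On a connected graph, $\gamma_0(W)/\sqrt{2\rho}$ is the corresponding error under standard DP. For a single query, $\gamma_0$, $\gamma_{1/2}$, and $\gamma_1$ are its oscillation, its $\frac12$-Hölder constant, and its Lipschitz constant.

## 3 Related Work

*Evolutionary synthesis.* The closest work is [1], which calibrates each round separately. On a connected graph every nonconstant vote cuts an edge, so a hard protocol calibrated in this way satisfies standard DP. The analyses of PE in [6, 7] also concern standard DP. We know of no earlier bounds on the optimal error of multi-round hard voting under a policy.

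*Policy-aware mechanisms.* Haney et al. [4] reduce matrix mechanisms under a policy to matrix mechanisms under DP. They note that random tree embeddings cannot be used in their reduction, because the stretch is bounded only in expectation. We run all outcomes of a random decomposition, weighted by their probabilities, so an expected load becomes an actual load. The optimality of unrestricted Gaussian mechanisms is studied in [8, 9]. Averaging a mechanism over many tables goes back at least to [10].

*Composition.* Charging a neighboring pair only for the queries that distinguish it is a familiar idea [3, 11, 12]. Adaptive composition theorems [12, 13] show that a small accumulated cost suffices for privacy. Our lower bounds need a converse.

*Synthetic data.* Under standard DP the Wasserstein exponent is $1/p$, and we borrow the projection step of [14]. Boedihardjo et al. [15] obtain the exponent $1/(p+1)$ under Wasserstein metric privacy. Theorem 9(b) is its Blowfish analogue and is included for comparison. The intermediate exponent and its dependence on $T$ are the new parts.

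*Rounding and smoothing.* We use hyperplane rounding [16, 17], random ball carving [18, 19], the exponential-clock coupling [20], and averaged shifted histograms [21]. We prove the estimates needed from each.

## 4 Policy-Aware Hard Voting

### 4.1 Calibrating Across Rounds

A *schedule* is a hard protocol whose votes and weights are fixed in advance. Its load is the maximum of $\lambda$ over the edges. A schedule is a single Gaussian mechanism, and it is private exactly when its load is at most $\rho$.

Both $I$ and $\lambda$ are linear in the weights and depend on each vote only through its partition of $\mathcal T$. We may therefore scale, add, and average schedules. By Carathéodory's theorem, $k^2$ rounds suffice to realize any given $I$.

We identify a feature map $\phi:\mathcal T\to\mathbb R^m$ with the matrix whose columns are $\phi(x)$. A schedule *dominates* $\phi$ if $I(z)\ge\|\phi z\|^2$ for all balanced $z$.

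**Lemma 1 (Domination gives exact simulation).** *If a schedule dominates $\phi$, its transcript can be post-processed into $\phi h+\mathcal N(0,\mathrm{Id})$.*

*Proof.* Stack the matrices $\sqrt{w_t}A_t$ into $B$. The rescaled transcript is $Y=Bh+\mathcal N(0,\mathrm{Id})$. Domination gives a linear contraction $U$ with $UBz=\phi z$ for balanced $z$. Fix a table $h_0$ with the public component sizes, and output
$$\phi h_0+U(Y-Bh_0)+\mathcal N(0,\mathrm{Id}-UU^\top).\qquad\square$$

Let $\mathrm{Sched}(W)^2$ be the infimum of $\operatorname{tr}\Sigma$ over positive definite $\Sigma$ such that some private schedule dominates $\Sigma^{-1/2}W$. If a schedule of load at most $\Lambda$ dominates $\Sigma^{-1/2}W$, then Lemma 1 and rescaling give
$$\mathrm{Hard}(W)^2\le\mathrm{Sched}(W)^2\le\Lambda\operatorname{tr}\Sigma/\rho. \tag{3}$$

### 4.2 Recovering the Soft Vote

The first construction keeps BF-Soft's candidates and adds public offsets to their distances.

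**Proposition 2 (BF-Soft from hard votes).** *For any candidates and temperature, a private schedule yields the BF-Soft histogram with independent Gaussian noise of standard deviation $\sigma=\sqrt{2q/(1+q)}/\sqrt\rho$.*

*Proof.* Let $E_1,\dots,E_m$ be independent standard exponentials. Let $x$ vote for the $j$ that minimizes $d(x,c_j)+\tau\log E_j$, or equivalently $E_j/v(x)_j$. This label has distribution $v(x)$.

Fix an edge $(x,y)$, and write $a=v(x)$ and $b=v(y)$. Both endpoints choose $j$ with probability
$$\Big(\sum_i\max\{a_i/a_j,\,b_i/b_j\}\Big)^{-1}\ge\frac{\min\{a_j,b_j\}}{\sum_i\max\{a_i,b_i\}}.$$
Summing over $j$ shows that they agree with probability at least $(1-q)/(1+q)$.

Now run every possible vote $A$ with weight $\Pr[A]/\sigma^2$. The load is at most $2q/((1+q)\sigma^2)=\rho$. The average $\sum_A\Pr[A]\,Y_A$ has the stated law. $\square$

For the Adult setting of [1] with $q=0.31$, this gives noise ratio $0.69$. Per-round calibration of the hard vote gives $1$.

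### 4.3 Rounding an Arbitrary Release

**Lemma 3 (Rounding bounded features).** *If $\|\psi(x)\|\le L$ for all $x$, a schedule of two-label votes dominates $\psi$ and satisfies $\lambda(x,y)\le\pi L\|\psi(x)-\psi(y)\|$ for all $x,y$.*

*Proof.* Lift the features to unit vectors
$$u(x)=\frac{1}{\sqrt2L}\Big(\psi(x),\sqrt{2L^2-\|\psi(x)\|^2}\Big).$$
The square root is a 1-Lipschitz function of $\psi$ on the ball of radius $L$. Hence $\|u(x)-u(y)\|\le\|\psi(x)-\psi(y)\|/L$.

Draw a standard Gaussian vector $g$. Let $\chi(x)=\operatorname{sign}\langle g,u(x)\rangle$, which is the nearest-neighbor vote of $u(x)$ between candidates $\pm g$. It cuts $(x,y)$ with probability
$$\angle(u(x),u(y))/\pi\le\|u(x)-u(y)\|/2.$$
We have $\mathbb E[g\chi(x)]=\sqrt{2/\pi}\,u(x)$. The coordinates of $g$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\mathbb E\langle\chi,z\rangle^2\ge\frac2\pi\|uz\|^2\ge\frac{\|\psi z\|^2}{\pi L^2}.$$
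The vote's matrix satisfies $\|Az\|^2\ge\langle\chi,z\rangle^2/2$. Giving each $A$ the weight $2\pi L^2\Pr[A]$ proves both claims. $\square$

**Corollary 4 (Geometric mean).** *For every policy, workload, and budget,*
$$\mathrm{Hard}(W)\le\sqrt{2\pi\,\gamma_0(W)\gamma_1(W)/\rho}.$$

*Proof.* Take $\Sigma_0$ and $\Sigma_1$ feasible for $\gamma_0$ and $\gamma_1$. Put $L^2=\operatorname{tr}\Sigma_0/\operatorname{tr}\Sigma_1$ and $\Sigma=\Sigma_1+\Sigma_0/L^2$. Let $\psi(x)=\Sigma^{-1/2}W(e_x-e_{o(x)})$, where $o(x)$ is a fixed root of the component of $x$.

Then $\|\psi(x)\|\le L$, and $\psi$ changes by at most $1$ across an edge. It agrees with $\Sigma^{-1/2}W$ on balanced vectors. Lemma 3 and (3) bound the squared error by $\pi L\operatorname{tr}\Sigma/\rho=2\pi\sqrt{\operatorname{tr}\Sigma_0\operatorname{tr}\Sigma_1}/\rho$. $\square$

## 5 Optimal Error of Hard Voting

We first reduce adaptive protocols to schedules and characterize their error on workloads. We then turn to tables of a fixed size and to synthetic data.

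### 5.1 The Value of Adaptivity

**Proposition 5 (Adaptivity gains at most a factor of two).** *There is an absolute constant $c_0>0$ such that, if $\rho\le c_0/\log^4k$, then $\mathrm{Sched}(W)\le2\,\mathrm{Hard}(W)$ for every policy and workload.*

*Proof idea.* Run the protocol on a random table in which every value occurs often. Its expected weights form a private schedule, and a Cramér–Rao inequality compares the two errors. That inequality requires a derivative in $h$, while tables are integral. Privacy lets us approximate the derivative by finite differences with very small error. Appendix A.1 gives the full proof.

### 5.2 The Square-Root Law

**Theorem 6 (Hard votes see the square root of the policy metric).** *Let $J=\lceil\log_2\Delta\rceil+1$ and $H_k=\sum_{i\le k}1/i$. For every policy and workload,*
$$\frac1{\sqrt8}\,\frac{\gamma_{1/2}(W)}{\sqrt\rho}\le\mathrm{Hard}(W)\le\sqrt{24\pi JH_k}\;\frac{\gamma_{1/2}(W)}{\sqrt\rho}.$$
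*The upper bound holds for all $\rho$, and the lower bound for $\rho\le c_0/\log^4k$.*

*Proof.* Suppose a private schedule dominates $\Sigma^{-1/2}W$. By the triangle inequality for $\lambda$,
$$\|\Sigma^{-1/2}W(e_x-e_y)\|^2\le2\lambda(x,y)\le2\rho\,d_G(x,y).$$
Thus $\gamma_{1/2}(W)^2\le2\rho\,\mathrm{Sched}(W)^2$, and Proposition 5 gives the lower bound.

For the upper bound, let $\phi=\Sigma^{-1/2}W$ satisfy $\|\phi(x)-\phi(y)\|^2\le d_G(x,y)$. By (3), it suffices to dominate $\phi$ with load at most $24\pi JH_k$.

Order the domain uniformly at random. For $j=0,\dots,J$, independently draw $r_j$ uniformly from $[2^{j-1},2^j)$. Let $c_j(x)$ be the first value in the order within $d_G$-distance $r_j$ of $x$. At level $0$ this map is the identity, and at level $J$ it is constant on components.

Fix an edge $(x,y)$, and let $\beta_j=\Pr[c_j(x)\ne c_j(y)]$. List the values of its component by their distances $a_1\le a_2\le\cdots$ to $\{x,y\}$. If the edge is cut at level $j$, the first value in the random order that reaches either endpoint reaches exactly one.

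For the $i$th listed value to play this role, it must precede the $i-1$ values listed before it, and $r_j$ must lie in $[a_i,a_i+1)$. The first event has probability $1/i$ and is independent of $r_j$. The ranges of the $r_j$ are disjoint, so
$$\sum_{j=0}^J2^{j-1}\beta_j\le H_k. \tag{4}$$

For $1\le j\le J$, put $\psi_j=\phi\circ c_{j-1}-\phi\circ c_j$. Then $\|\psi_j(x)\|^2\le r_{j-1}+r_j\le2^{j+1}$. For balanced $z$ the sum telescopes to $\sum_j\psi_jz=\phi z$. Hence
$$\|\phi z\|^2\le J\sum_j\|\psi_jz\|^2.$$

Apply Lemma 3 to each $\psi_j$ with $L^2=2^{j+1}$. Add the schedules, multiply the weights by $J$, and average over the order and radii. The result dominates $\phi$.

We have $\psi_j(x)=\psi_j(y)$ unless level $j-1$ or level $j$ cuts the edge. By (4), the load on the edge is at most
$$2\pi J\sum_{j=1}^J2^{j+1}(\beta_{j-1}+\beta_j)\le24\pi JH_k.\qquad\square$$

The two bounds differ by $O(\log k)$. For the sum query on a path, $\gamma_\alpha=\Delta^{1-\alpha}$ when $0\le\alpha\le1$, so Corollary 4 shows that the lower bound is tight up to a constant. Another query on the same graph attains the upper bound.

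**Proposition 7 (The logarithm is necessary).** *Let $G$ be the path on $\{0,\dots,\Delta\}$ with $\Delta=4^m$. There is a query $f$ with $\gamma_{1/2}(f)\le4$ and*
$$\mathrm{Hard}(f)\ge\frac{m+1}{12\sqrt\rho}\qquad\text{for all }\rho\le c_0/\log^4k.$$

*Proof.* We use the geometric-series bound $\sum_j\min\{a2^j,b2^{-j}\}\le4\sqrt{ab}$. For $0\le j\le m$, define
$$f_j(x)=2^{-j}\operatorname{dist}(x,2\cdot4^j\mathbb Z),\qquad z_j=\sum_{i=0}^{\Delta/4^j-1}(-1)^i\big(e_{(i+1)4^j}-e_{i4^j}\big).$$
Let $f=\sum_jf_j$, a Takagi-type function, and let $z=\sum_j2^jz_j$. Since $|f_j(x)-f_j(y)|\le\min\{2^j,2^{-j}|x-y|\}$, we have $\gamma_{1/2}(f)\le4$.

Direct evaluation gives $\langle f_j,z_j\rangle=\Delta2^{-j}$. For $l<j$, the function $f_l$ vanishes on the support of $z_j$. For $l>j$, it is affine on blocks of length $4^l$, and the alternating terms of $z_j$ cancel on each block. Thus $\langle f,z\rangle=\Delta(m+1)$.

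If a set $Q$ has $b$ boundary edges, then $|z_j(Q)|\le\min\{b,\Delta4^{-j}\}$. It follows that $z(Q)^2\le16b\Delta$. A vote that cuts $\kappa$ edges therefore has $\|Az\|^2\le32\kappa\Delta$.

Summing the loads of the $\Delta$ edges shows that every private schedule has $I(z)\le32\Delta^2\rho$. Since $z$ is balanced, $\mathrm{Sched}(f)^2\ge(m+1)^2/(32\rho)$. Now apply Proposition 5. $\square$

### 5.3 Tables of a Fixed Size

Proposition 5 uses tables that occupy every value. On a sparse table, a protocol could try to locate empty regions and place low-noise boundaries there. The next lemma limits this strategy. It holds on arbitrary domains and for every $n$.

**Lemma 8 (Square-root group privacy).** *Consider a private $T$-round hard protocol with $\rho\le1$. Obtain $h'$ from $h$ by moving $j$ records from $x$ to $y$, where $\ell=d_G(x,y)<\infty$. Then*
$$\mathrm{TV}(P_h,P_{h'})\le9j\sqrt{\rho\min\{\ell,T\}}.$$

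For a general private mechanism, group privacy gives only $j\ell\sqrt\rho$.

*Proof idea.* Stop the protocol when the total load on a shortest path reaches $1$. Privacy bounds the second moment of each edge's load when a record sits at that edge. The stopping rule lets us transfer this bound to $h$ by a change of measure. Appendix A.2 gives the full proof.

### 5.4 Rates for Synthetic Data

Let $\mathcal T=[0,1]^p$ with $p\ge3$ and Gower distance $d(x,y)=\|x-y\|_1/p$. Join two values if they differ in one attribute, by at most $\theta$. A synthesizer outputs a weighted table. Its error is the worst-case expected 1-Wasserstein distance from the empirical distribution of the input. Assume $N=n\sqrt\rho\ge1$, and put
$$R_\alpha=\min\big\{N^{-1/p},\ (\theta^\alpha/N)^{1/(p+\alpha)}\big\}.$$

**Theorem 9 (Minimax rates).** *In each case below, the minimax error is $\Theta(\delta_*)$ provided $\delta_*\ge8n^{-1/p}$. The constants depend only on $p$.*

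*(a) For private $T$-round hard protocols,*
$$\delta_*=\max\big\{R_{1/2},\ (N\sqrt T)^{-1/p}\big\}.$$
*A schedule of nearest-neighbor votes under $d$ attains this rate.*

*(b) For all private mechanisms, $\delta_*=R_1$. One round of BF-Soft attains this rate.*

*Proof idea.* For (a), shift a grid of candidates between rounds so that no edge is cut twice, and average the histograms. Lemma 8 and Assouad's method give the matching lower bound. Appendix A.3 gives the full proof.

The condition on $\delta_*$ says that the privacy error exceeds the worst-case sampling error of $n$ records, which has order $n^{-1/p}$. A policy helps once $\theta$ falls below the standard DP rate $N^{-1/p}$. Hard voting then needs on the order of $R_{1/2}/\theta$ rounds to reach its best rate, and further rounds do not improve that rate.

For example, let $\theta=8^{p+1}\sqrt\rho\,n^{-1/p}$ with $\rho$ small. The three errors then differ by powers of $1/\rho$:

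| Method | Order of the optimal error |
|---|---|
| Hard votes, calibrated per round | $n^{-1/p}\rho^{-1/(2p)}$ |
| Hard votes, any calibration and length | $n^{-1/p}\rho^{-1/(4p+2)}$ |
| One soft vote | $n^{-1/p}$ |

*Scope of the analysis.* The lower bounds use two features of PE's privacy analysis: each round has fresh isotropic Gaussian noise, and the entire transcript must be private. They do not cover secret votes or correlated noise. The workload upper bounds choose their own feature spaces, whereas Theorem 9 keeps the Gower distance fixed. We have not optimized constants or run experiments.

## 6 Conclusion and Future Work

A single hard vote has all-or-nothing sensitivity, but a sequence of hard votes responds gradually to a policy. Its optimal error is governed by $\sqrt{d_G}$, while that of soft voting is governed by $d_G$. Part of the noise saving identified in [1] can therefore be recovered by moving the boundaries and accounting across rounds. No hard protocol recovers the rest.

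Two questions remain open. We do not know whether Proposition 5 holds for every $\rho\le1$. We also do not know whether a practical mutation rule can spread its boundaries across the policy's edges as evenly as the shifted grids do.

## A Full Proofs

### A.1 Proof of Proposition 5

Fix $\mathcal E>\mathrm{Hard}(W)$, put $s=\lfloor\rho^{-1/4}\rfloor\ge1$, and let $M\ge s$ be an integer.

*The average schedule.* Give each component a root and $3Mk$ records. Draw the non-root counts of $h$ independently and uniformly from $\{M+1,\dots,2M\}$. The roots take the remaining records, so every count exceeds $M$.

Choose a private protocol and an estimator with worst-case error at most $\mathcal E$ for these component sizes. Write $X=\hat y-Wh$ and $\Sigma_M=\mathbb E XX^\top$, where the expectation includes $h$. Then $\operatorname{tr}\Sigma_M\le\mathcal E^2$.

Give each partition its expected total weight in the protocol. Discard partitions that cut no edge, since they carry no information about balanced vectors. By (2) and privacy, the resulting schedule has load at most $\rho$. In particular, all its weights are at most $\rho$. Its information satisfies $I_M(z)=\mathbb E S_h(z)^2$ for balanced $z$.

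Along a subsequence $M\to\infty$, the matrices converge to some $\Sigma$, and the weights converge to those of a private schedule with information $\bar I$.

*Approximating the derivative.* Fix $h$ and an edge vector $e=e_x-e_y$. Define the entire function
$$F(\zeta)=\exp\big(\zeta S_h(e)-\zeta^2I(e)/2\big),$$
so that $F'(0)=S_h(e)$. Let $Q$ be the polynomial of degree at most $s$ that interpolates $F$ at $0,\dots,s$. Then $Q'(0)=\sum_{i=0}^s\kappa_iF(i)$, with coefficients depending only on $s$. Interpolation is exact on affine functions, so $\sum_i\kappa_i=0$ and $\sum_i i\kappa_i=1$.

Let $\omega(\zeta)=\prod_{i=0}^s(\zeta-i)$. Hermite's remainder formula gives
$$F'(0)-Q'(0)=\frac{\omega'(0)}{2\pi\mathrm i}\oint_{|\zeta|=2s}\frac{F(\zeta)}{\zeta\,\omega(\zeta)}\,d\zeta.$$
We have $|\omega'(0)|=s!$, and $|\omega(\zeta)|\ge s\,(2s)!/s!$ on the contour. Since $s\binom{2s}{s}\ge2^s$, the remainder is at most $2^{-s}\max_{|\zeta|=2s}|F(\zeta)|$. On the contour,
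$$|F(\zeta)|\le\exp\big(4s^2(|S_h(e)|+I(e)/2)\big)=\max_\pm F(\pm1)^{-4s^2}.$$

By (1), $F(\pm1)$ are the likelihood ratios of the neighbors $h\pm e$. Privacy gives $\mathbb E_hF(\pm1)^{-a}\le e^{a(a+1)\rho}$ for $a>0$. For $a=8s^2$ the exponent is at most $72$. Hence
$$\big(\mathbb E_h|S_h(e)-Q'(0)|^2\big)^{1/2}\le\eta:=\sqrt2\,e^{36}2^{-s}. \tag{5}$$
If $c_0$ is small enough, then $\rho\le c_0/\log^4k$ implies $\eta k^{3/2}\le\sqrt\rho$.

*The information inequality.* Let $b(h)=\mathbb E_hX$ be the bias, so $\|b(h)\|\le\mathcal E$. For $0\le i\le s$, the vector $h+ie$ is a table. Its law is within total variation $2s/M$ of the law of $h$. By (1),
$$\mathbb E[XF(i)]=\mathbb E\,b(h+ie)+iWe=\mathbb E\,b(h)+iWe+o(1).$$
Thus $\mathbb E[XQ'(0)]=We+o(1)$. By (5) and Cauchy–Schwarz, every fixed $\xi$ satisfies
$$\big|\langle\xi,We-\mathbb E[XS_h(e)]\rangle\big|\le\eta\sqrt{\xi^\top\Sigma_M\xi}+o(1).$$

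Routing along a spanning forest writes any balanced $z$ as $\sum_ea_ee$ with $\sum_e|a_e|\le k\|z\|_1\le k^{3/2}\|z\|$. Combine the preceding inequalities using the linearity of $S_h$, apply Cauchy–Schwarz again, and pass to the limit:
$$|\langle\xi,Wz\rangle|\le\sqrt{\xi^\top\Sigma\xi}\,\Big(\sqrt{\bar I(z)}+\sqrt\rho\,\|z\|\Big).$$

Halve the limiting schedule's weights, and add the partition into singletons with weight $\rho/2$. This schedule is private and has information $I'(z)=(\bar I(z)+\rho\|z\|^2)/2$. Therefore
$$\langle\xi,Wz\rangle^2\le4\,\xi^\top\Sigma\xi\;I'(z).$$
So it dominates $(4\Sigma+\epsilon\,\mathrm{Id})^{-1/2}W$ for every $\epsilon>0$. This gives $\mathrm{Sched}(W)\le2\mathcal E$. $\square$

### A.2 Proof of Lemma 8

Let $x=x_0,\dots,x_\ell=y$ be a shortest path. Let $h_i$ be $h$ with one record moved from $x$ to $x_i$. Write $\lambda_i=\lambda(x_{i-1},x_i)$ and $\Lambda=\sum_i\lambda_i$.

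*The bound in terms of $T$.* We claim that a round which cuts an edge of the path has weight at most $\rho$, almost surely. The transcript laws are equivalent by (1), so null sets do not depend on the table.

Suppose the claim fails for edge $i$ and round $t$. Let $L_t$ be the log-likelihood ratio of $h_i$ against $h_{i-1}$ after $t$ rounds. There are $\rho'>\rho$, a finite $K$, and an event of probability $\beta>0$ under $P_{h_i}$ on which round $t$ cuts the edge, $w_t\ge\rho'$, and $L_{t-1}\ge-K$.

On this event the next increment is conditionally $\mathcal N(w_t,2w_t)$. Privacy then requires
$$\beta e^{-aK+a(a+1)\rho'}\le\mathbb E_{h_i}e^{aL_t}\le e^{a(a+1)\rho}$$
for all $a>0$, which fails for large $a$. This proves the claim.

A round that cuts $(x,y)$ cuts an edge of the path, so $\lambda(x,y)\le T\rho$. Equation (2) and Pinsker's inequality give $\mathrm{TV}(P_h,P_{h'})\le j\sqrt{T\rho}$.

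*Capping the protocol.* Consider the first round whose chosen weight would make $\Lambda\ge1$. Reduce that weight so that $\Lambda=1$, and halt after the answer. Reducing a weight amounts to adding independent noise. The capped protocol is therefore a post-processing of the original and is private. Through (8), all quantities refer to the capped protocol.

*A second moment at the midpoint.* Fix $i$, and put $\bar h=(h_{i-1}+h_i)/2$ and $S=S_{\bar h}(h_i-h_{i-1})$. By (1), the laws at $h_i$ and $h_{i-1}$ have densities $e^{\pm S/2-\lambda_i/4}$ with respect to $P_{\bar h}$. For $a\ge1$, privacy at order $a+1/2$ gives
$$\mathbb E_{\bar h}\,e^{\pm aS-\lambda_i/4}\le e^{(a^2-1/4)\rho}.$$
Take $a=\rho^{-1/2}$. Since $\lambda_i\le1$ and $\cosh u\ge u^4/24$, we obtain $\mathbb E_{\bar h}S^4\le24e^{5/4}\rho^2$.

The polynomial $H(u,V)=u^4-6u^2V+3V^2$ satisfies $\mathbb E H(u+Z,V+V')=H(u,V)$ for $Z\sim\mathcal N(0,V')$. Apply this identity round by round. The total conditional variance of $S$ is $2\lambda_i\le2$, so all terms are integrable, and
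$$\mathbb E_{\bar h}\big[S^4-12S^2\lambda_i+12\lambda_i^2\big]=0.$$
Thus $\mathbb E_{\bar h}\lambda_i^2\le\mathbb E_{\bar h}S^2\lambda_i$. Cauchy–Schwarz yields
$$\mathbb E_{\bar h}\lambda_i^2\le\mathbb E_{\bar h}S^4\le24e^{5/4}\rho^2. \tag{6}$$

*Changing the measure.* By convexity, $I(h-\bar h)\le\lambda(x,x_{i-1})+\lambda(x,x_i)\le2$. Hence (1) gives
$$\mathbb E_{\bar h}\Big(\frac{dP_h}{dP_{\bar h}}\Big)^2=\mathbb E_{2h-\bar h}\,e^{I(h-\bar h)}\le e^2. \tag{7}$$
Combining (6) and (7) by Cauchy–Schwarz, we get $\mathbb E_h\lambda_i\le\sqrt{24}\,e^{13/8}\rho<25\rho$. Therefore
$$\mathbb E_h\Lambda\le25\rho\ell. \tag{8}$$

*Removing the cap.* By (2), (8), and $\lambda(x,y)\le\Lambda$, the capped transcripts on $h$ and $h'$ have KL divergence at most $25j^2\rho\ell$. Under $h$, the cap is reached with probability at most $\min\{1,25\rho\ell\}\le5\sqrt{\rho\ell}$. When it is not reached, the capped and original transcripts coincide. Pinsker's inequality now gives, for the original protocol,
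$$\mathrm{TV}(P_h,P_{h'})\le5\sqrt{\rho\ell}+5j\sqrt{\rho\ell/2}\le9j\sqrt{\rho\ell}.\qquad\square$$

### A.3 Proof of Theorem 9

Define
$$g(\delta)=\begin{cases}\sqrt{\min\{T,\max\{1,\delta/\theta\}\}}&\text{in case (a)},\\ \max\{1,\delta/\theta\}&\text{in case (b)}.\end{cases}$$
In both cases $g$ is nondecreasing, and $\delta_*$ is the unique solution of $N\delta^pg(\delta)=1$. The hypotheses give $8n^{-1/p}\le\delta_*\le N^{-1/p}\le1$, and hence $\rho\le1$.

*The votes.* Choose $\delta=2^{-m}\in[\delta_*,2\delta_*)$, and let $C=\{0,\delta,\dots,1-\delta\}^p$.

In case (a), put $T'=\lfloor g(\delta)^2\rfloor\le T$. For $0\le t<T'$, run the nearest-neighbor vote on
$$C+(t\delta/T')(1,\dots,1)$$
with weight $\rho$. These candidates lie in the cube. The nearest one is found coordinatewise, and we break ties downward.

In each coordinate, the decision boundaries of all rounds are distinct points of a lattice with spacing $\delta/T'$. If $T'\ge2$, this spacing is at least $\theta$. An edge between coordinates $u<u'\le u+\theta$ is cut only by a boundary in $[u,u')$. Each edge is therefore cut in at most one round, and the schedule is private.

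Identify each shifted candidate with its point of $C$, and average the histograms. This moves each record's mass by at most $2\delta$. It leaves independent noise of standard deviation $(\rho T')^{-1/2}$.

In case (b), run BF-Soft on $C$ with $\tau=\delta/p$. Edges have length at most $\theta/p$, so noise of standard deviation $\tanh(\theta/2\delta)/\sqrt\rho$ suffices. The vote is a product distribution with coordinate weights $e^{-|u-c|/\delta}$. In each coordinate the normalizer is at least $e^{-1}$. The mean displacement is thus at most $2e\delta\sum_{i\ge0}(i+1)e^{-i}=O(\delta)$.

In both cases the normalized noiseless histogram is within Wasserstein distance $O(\delta)$ of the data. The noise $Z$ has independent Gaussian coordinates of standard deviation $\sigma\le\sqrt2/(g(\delta)\sqrt\rho)$.

*Projection.* Let $\|\cdot\|_*$ be the norm dual to the 1-Lipschitz functions bounded by $1$. On differences of probability measures it equals the Wasserstein distance. Output the probability measure on $C$ that is nearest in this norm to the normalized noisy histogram. Its error is at most $O(\delta)+2\|Z\|_*/n$.

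Telescoping a test function over half-open dyadic cubes gives
$$\|Z\|_*\le\sum_{i=0}^m2^{1-i}\sum_{Q\text{ of side }2^{-i}}|Z(Q)|.$$
There are $2^{ip}$ cubes at level $i$, and each has $\mathbb E|Z(Q)|\le\sigma(2^i\delta)^{-p/2}$. Since $p\ge3$, the sum is geometric and $\mathbb E\|Z\|_*=O(\sigma\delta^{1-p})$. The expected error is
$$O\Big(\delta+\frac{\delta}{N\delta^pg(\delta)}\Big)=O(\delta_*).$$

*Lower bound.* Now choose $\delta\in[\delta_*/8,\delta_*/4]$ with $1/\delta$ an integer. Divide the cube into $\delta^{-p}$ cells of side $\delta$. Let $x_i$ be the center of cell $i$, and obtain $y_i$ by adding $\delta/2$ to its first coordinate. Then
$$d_G(x_i,y_i)\le\lceil\delta/2\theta\rceil\le\max\{1,\delta/\theta\}.$$

Put $j=\lfloor n\delta^p\rfloor$. Since $n\delta^p\ge1$, we have $j\ge n\delta^p/2$. Independently for each cell, a fair bit places $j$ records at $x_i$ or at $y_i$. The remaining records sit at the origin.

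Use Lemma 8 in case (a), and group privacy with Pinsker's inequality in case (b). Flipping one bit changes the output law in total variation by at most
$$9j\sqrt\rho\,g(\delta)\le9N\delta^pg(\delta)\le9\cdot4^{-p}<\tfrac12.$$

Let $f_i(u)=(\delta/2-\|u-x_i\|_1)_+/p$. This function vanishes outside the interior of cell $i$, so every signed sum of the $f_i$ is 1-Lipschitz. For the empirical measure $\mu$ and any output $\hat\mu$, it follows that
$$W_1(\hat\mu,\mu)\ge\sum_i\Big|\int f_i\,d\hat\mu-\int f_i\,d\mu\Big|.$$
The integral $\int f_i\,d\mu$ equals $a=j\delta/(2pn)$ or $0$, according to bit $i$. Condition on the other bits. The two possible output laws share at least half their mass, so the $i$th summand has expectation at least $a/4$. The expected error is therefore at least
$$\delta^{-p}\,\frac{j\delta}{8pn}\ge\frac{\delta}{16p}\ge\frac{\delta_*}{128p}.\qquad\square$$
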